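# The Price of Derivative-Free Adjoint Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo-Enrich (2024) classifies loss functions for stochastic optimal control by their expected gradient and by the derivatives they require. In that taxonomy, the classes of the control objective and of the cross-entropy have derivative-free members, but the class of Adjoint Matching has none. We determine how well this gap can be filled. We construct a loss that uses only function values along the simulated trajectory and whose gradient converges to that of Adjoint Matching. We then prove a lower bound for all such losses. In dimension $d$, with an $L$-Lipschitz base drift and $K$ inspected states per trajectory, estimating one coordinate of the gradient to accuracy $\varepsilon<L^n/(n+1)!$ takes $\Omega_n(d^n/K^{n+1})$ trajectories. The new loss attains this bound, for the largest admissible $n$, at all small $\varepsilon$ outside a sequence of narrow intervals. With derivatives, the number of trajectories is independent of $d$. Removing them therefore costs an unbounded power of the dimension.

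## 1 Introduction

Stochastic optimal control (SOC) is the problem of steering a diffusion at minimal expected cost. Reward fine-tuning of diffusion and flow models can be posed in this form, and Adjoint Matching (Domingo-Enrich et al., 2024) is a standard loss for it. Adjoint Matching differentiates the reward and backpropagates through the base model at every time step. This is expensive, and it is impossible when either one is a black box.

The taxonomy of Domingo-Enrich (2024, Theorem 1 and Figure 1) suggests a remedy. Its rows are classes of losses with a common expected gradient, and its columns record which derivatives are needed. Moving along a row trades derivatives for variance. In Class I, the adjoint method can be exchanged for REINFORCE. In Class III, SOCM-Adjoint can be exchanged for the cross-entropy loss. In Class II, which contains Adjoint Matching, the derivative-free entry is empty.

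We ask whether that entry can be filled, and at what variance. Our contributions are the following:

- We introduce Covariation Adjoint Matching (Section 3.2), a derivative-free loss whose gradient converges in mean square to the Adjoint Matching gradient on the same trajectory.
- We show that the minimax number of trajectories for derivative-free estimation of this gradient is $\Theta(1+d^n/K^{n+1})$ (Section 4). The exponent $n$ is explicit and grows without bound as the accuracy improves or the Lipschitz constant increases. The lower bound allows bias, baselines and arbitrary processing of the batch.
- We give two further examples (Section 5). In the first, Adjoint Matching is almost exact with one trajectory, while a derivative-free loss needs $(d/LK)^{\Omega(L)}/K$ trajectories to find the sign of the gradient. In the second, $d=2$, the drift is bounded but has no prescribed Lipschitz constant, and no finite budget suffices.

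**Related work.** Several recent methods remove derivatives from Adjoint Matching by changing its expected gradient. Bergmeister et al. (2026) use a REINFORCE identity and drop a path-cost term. Shin et al. (2026) replace the base drift by a linear one, and Dong et al. (2026) replace its Jacobian by a scalar. We study the cost of keeping the gradient unchanged.

The idea of recovering a drift Jacobian from the fluctuations of a trajectory appears in Munos (2006), who used least squares to obtain a consistent model-free pathwise policy gradient. Our loss combines this idea with quadratic covariation (Föllmer et al., 1995) and rank-one Gaussian probes, as in forward gradients (Baydin et al., 2022). What is new is the optimal dependence on $d$ and $K$.

In smooth stochastic convex optimization, two function values replace a gradient at the price of one factor of $d$ (Duchi et al., 2015). Ziemann et al. (2022) prove lower bounds for policy gradient estimation in linear systems in terms of control-theoretic parameters. Thresholds of the form $d^{1-1/n}$ occur in communication complexity (Verbin and Yu, 2011) and spectrum estimation (Kong and Valiant, 2017). Our use of spherical harmonics to study random subspaces is in the spirit of Klartag and Regev (2011). We know of no earlier lower bound for derivative-free estimation of the Adjoint Matching gradient.

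## 2 The stochastic optimal control problem

We take unit horizon and identity diffusion coefficient:

$$
\min_u\ \mathbb E\Big[\int_0^1\big(\tfrac12|u|^2+f\big)(X_t,t)\,dt+g(X_1)\Big],
\qquad dX_t=(b+u)(X_t,t)\,dt+dB_t,\quad X_0\sim p_0 .
$$

Here $X_t\in\mathbb R^d$, $b$ is the base drift, and $f,g$ are the state and terminal costs. We write $(\nabla b)_{ij}=\partial_jb_i$ and use operator norms for matrices.

The control depends on parameters. We study one coordinate $\theta$ of the parameter vector and put $\varphi=\partial_\theta u_\theta$. An *instance* is a tuple $(p_0,b,f,g,u,\varphi)$. Every pair $(u,\varphi)$ arises from the model $u+\theta\varphi$ at $\theta=0$.

**Assumption 1.** For $L\ge1$ and $\Lambda<\infty$, the class $\mathcal P(d,L,\Lambda)$ consists of the instances such that:

1. $\|\nabla b\|\le L$, $\ \sup|\nabla f|+\sup|\nabla g|\le1$, $\ |\varphi|\le1$ and $|\langle\varphi,u\rangle|\le1$.
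2. $\mathbb E e^{|X_0|}\le\Lambda$, and each $\psi\in\{b,f,g,u,\varphi\}$ is $C^{2,1}$ in $(x,t)$, with $|\psi(0,t)|,\|\nabla\psi\|,\|\nabla^2\psi\|\le\Lambda$ and $|\partial_t\psi|\le\Lambda(1+|x|)$.

The second condition is qualitative: our bounds on the number of trajectories do not depend on $\Lambda$.

The losses in the taxonomy are evaluated on a batch of trajectories of the current control, following Nüsken and Richter (2021). The next definition describes what a derivative-free loss sees in that framework.

**Definition 1.** A *derivative-free estimator with budget $(m,K)$* chooses in advance, possibly at random, at most $K$ times for each of $m$ independent trajectories. It observes $X_0$ and, at each chosen time, the record

$$
\big(t,\ X_t,\ B_t,\ b(X_t,t),\ f(X_t,t),\ g(X_t),\ u(X_t,t),\ \varphi(X_t,t)\big).
$$

It outputs any measurable, possibly randomized, function of these observations.

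This covers the discretized gradients of all losses in the first column of the taxonomy: REINFORCE, cross-entropy, variance, log-variance and moment. We treat simulation as exact and count inspected states. The lower bounds also hold for Euler–Maruyama simulation on the inspected grid, in which case $K$ is the number of grid points.

## 3 Loss functions for stochastic optimal control

### 3.1 Existing loss functions

**Adjoint Matching.** The lean adjoint state solves

$$
\tilde a_t=\nabla g(X_1)+\int_t^1\big(\nabla b(X_s,s)^\top\tilde a_s+\nabla f(X_s,s)\big)\,ds .
$$

The loss is $\frac12\int_0^1|u_\theta(X_t,t)+\tilde a_t|^2dt$, with $X$ and $\tilde a$ held fixed under differentiation. Its gradient on one trajectory and its expected gradient are

$$
G_{\rm AM}=\int_0^1\langle\varphi(X_t,t),\,u(X_t,t)+\tilde a_t\rangle\,dt,\qquad G=\mathbb E\,G_{\rm AM}.
$$

Class II consists of the losses with expected gradient $G$ in the limit of fine discretization. Under Assumption 1, $|G_{\rm AM}|\le1+e^L$. Thus $O(e^{2L}/\varepsilon^2)$ trajectories estimate $G$ to accuracy $\varepsilon\le1$ in every dimension.

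**REINFORCE.** For constant $\varphi$ and a uniform random time $t$, the REINFORCE estimator

$$
\langle\varphi,u(X_t,t)\rangle+\big(\tfrac12|u(X_t,t)|^2+f(X_t,t)+g(X_1)\big)\langle\varphi,B_1\rangle \tag{1}
$$

is unbiased for the Class I gradient (Domingo-Enrich, 2024, Appendix C). It inspects two states, and its variance is controlled by the fourth moments of the costs.

**Work-SOCM.** Proposition 1 of Domingo-Enrich (2024) places Work-SOCM in Class II for every choice of reparameterization matrices $M$. Letting $M$ decay instantaneously, as in Appendix E.5 there, would then give a REINFORCE-type member of Class II, in conflict with our lower bound.

That proposition does not hold as stated. Take $d=1$, $b=f=0$, $g(x)=x$, $u(x)=-x$ and $M_t(s)=(1-s)/(1-t)$. Then $\tilde a_t=1$. The Work-SOCM target is $X_1(B_1-B_t)/(1-t)$, and its conditional mean given $X_t$ is $(1-e^{-(1-t)})/(1-t)<1$. A different construction is needed.

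### 3.2 A new loss function

**Covariation Adjoint Matching.** Fix a depth $n\ge0$, a number of probes $q\ge1$ and a lag $\delta>0$. For a time window $[s,s+\delta]$ and a function $\psi$, put

$$
\eta=\frac{B_{s+\delta}-B_s}{\sqrt\delta},\qquad
\Delta\psi=\frac{\psi(X_{s+\delta},s+\delta)-\psi(X_s,s)}{\sqrt\delta}.
$$

For small $\delta$, $\Delta\psi$ is close to the derivative of $\psi$ in the Gaussian direction $\eta$.

We use $q$ terminal windows $[1-i\delta,1-(i-1)\delta]$, with quantities $\eta_i,\Delta_i$. We also use windows starting at independent uniform times $s_{j,i}\in[0,1]$, for $0\le j\le n$ and $1\le i\le q$, with quantities $\eta_{j,i},\Delta_{j,i}$. Define

$$
\begin{aligned}
\hat a^0_t&=\frac1q\sum_{i=1}^q\big(\eta_i\,\Delta_ig+\mathbf 1_{\{s_{0,i}>t\}}\,\eta_{0,i}\,\Delta_{0,i}f\big),\\
\hat a^j_t&=\frac1q\sum_{i=1}^q\mathbf 1_{\{s_{j,i}>t\}}\,\eta_{j,i}\,\big\langle\Delta_{j,i}b,\ \hat a^{j-1}_{s_{j,i}}\big\rangle,\qquad 1\le j\le n,
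\end{aligned}\tag{2}
$$

and $\hat a=\sum_{j=0}^n\hat a^j$. If the interiors of two windows overlap, or a window leaves $[0,1]$, set $\hat a=0$. With further independent uniform times $t_1,\dots,t_q$, the loss is

$$
\mathcal L_{\rm Cov}(u_\theta)=\frac1{2q}\sum_{i=1}^q\big|u_\theta(X_{t_i},t_i)+\hat a_{t_i}\big|^2,
$$

with $X$ and $\hat a$ held fixed. Its derivative $\hat G=\partial_\theta\mathcal L_{\rm Cov}$ is a derivative-free estimator with budget $(1,(2n+5)q)$.

Throughout the paper, let

$$
\varepsilon_n=\frac{L^n}{(n+1)!},\qquad \tau_n=\sum_{j>n}\varepsilon_j,\qquad \kappa=1+\frac{L(d+2)}q .
$$

**Proposition 1.** Fix $d,L,\Lambda,n,q$. As $\delta\to0$, uniformly over $\mathcal P(d,L,\Lambda)$:

- (a) $|\mathbb E\hat G-G|\le\tau_n+o(1)$.
- (b) $\mathbb E\hat G^2\le9e^{4L}\big(1+3L(n+1)\kappa^n/q\big)+o(1)$.
- (c) If $q\ge L(d+2)$, then $\big(\mathbb E|\hat G-G_{\rm AM}|^2\big)^{1/2}\le6e^{2L}\sqrt{L(d+2)/q}+\tau_n+o(1)$.

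The proof is in Appendix B. By (c), letting $\delta\to0$ and then $n,q\to\infty$ recovers both the mean and the variance of the Adjoint Matching gradient. In the limit used by the taxonomy, the empty entry can therefore be filled. The cost appears when the number of inspected states is limited.

## 4 The missing entry of the taxonomy

Say that an estimator is *$\varepsilon$-accurate* on a class if, on every instance of the class, its output is within $\varepsilon$ of $G$ with probability at least $2/3$. Let $m^*(d,K,L,\varepsilon)$ be the least $m\ge1$ such that, for every $\Lambda$, some derivative-free estimator with budget $(m,K)$ is $\varepsilon$-accurate on $\mathcal P(d,L,\Lambda)$. The results of this section and the next are proved in Appendix C.

**Theorem 1 (The price of derivative-free Adjoint Matching).** Let $L\ge1$ and $n\ge1$.

- (a) If $\varepsilon<\varepsilon_n$, then for all $d,K$ and all $\Lambda\ge\Lambda_0(d,K,L,n,\varepsilon)$, every derivative-free estimator with budget $(m,K)$ that is $\varepsilon$-accurate on $\mathcal P(d,L,\Lambda)$ satisfies
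$$
m>m_n:=\frac1{10K}\Big(\frac d{16(n+1)K}\Big)^n .
$$
- (b) If $\varepsilon>\tau_n$ and $K\ge2n+5$, then Covariation Adjoint Matching with $q=\lfloor K/(2n+5)\rfloor$ gives
$$
m^*\le\Big\lceil\frac{120\,e^{4L}}{(\varepsilon-\tau_n)^2}\Big(1+\frac{3L(n+1)\kappa^n}q\Big)\Big\rceil .
$$

In particular, for $\tau_n<\varepsilon<\varepsilon_n$ and $K\ge2n+5$,

$$
m^*(d,K,L,\varepsilon)=\Theta\Big(1+\frac{d^n}{K^{n+1}}\Big),
$$

with constants depending only on $L$ and $\varepsilon$.

The interval $(\tau_n,\varepsilon_n)$ is nonempty once $n+2\ge2L$. Consecutive intervals are separated by the gap $[\varepsilon_{n+1},\tau_n]$, whose endpoints have ratio at most $(1-L/(n+3))^{-1}\to1$. Inside a gap, the theorem determines the exponent up to one.

| | Function values only | Derivatives of $b,f,g$ |
|---|---|---|
| Class I | REINFORCE | Discrete and Continuous Adjoint |
| Class II | **Covariation Adjoint Matching:** $\Theta(1+d^n/K^{n+1})$ trajectories, which is optimal | Adjoint Matching: $O(1)$ trajectories |
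| Class III | Cross-entropy | SOCM-Adjoint |

*Table 1. The outer columns of the first three rows of the taxonomy, with the new entry. Trajectory counts are for fixed $L$ and $\varepsilon\in(\tau_n,\varepsilon_n)$.*

For such $\varepsilon$, a dimension-free batch size is possible exactly when $K=\Omega(d^{n/(n+1)})$. If $K\le d^\alpha$ with $\alpha<1$, no fixed power of $d$ bounds the cost:

- For fixed $\varepsilon$ and $L\to\infty$, Stirling's formula allows $n=(e-o(1))L$ in (a).
- For fixed $L$ and $\varepsilon=d^{-c}$, taking $n=\lfloor\frac c2\log d/\log\log d\rfloor$ gives $m^*\ge d^{\,\Omega(\log d/\log\log d)}$.

Theorem 1 also bounds the gradient variance, which is what distinguishes losses within a class.

**Corollary 1.** Suppose that a derivative-free estimator with budget $(m,K)$ has bias at most $\varepsilon_n/2$ and variance at most $V$ throughout $\mathcal P(d,L,\Lambda)$, where $\Lambda\ge\Lambda_0(d,K,L,n,3\varepsilon_n/4)$. Then

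$$
V\ge\frac{\varepsilon_n^2}{48}\Big(\frac{m_n}m-1\Big).
$$

The source of the exponent is the following. The $n$-th term in the expansion of $\tilde a$ is a product of $n$ Jacobians, and it contributes up to $\varepsilon_n$ to $G$. A trajectory reveals each Jacobian in about $K$ of the $d$ directions. In Class I the Jacobians are those of $b+u$, so the simulated dynamics multiplies them and REINFORCE can use the result. In Class II they are those of $b$, and the estimator must assemble the product from partial views of its factors.

## 5 Simple stochastic optimal control examples

**A dissipative chain.** The obstruction persists when the lean adjoint is stable, the control is fully known, and the gradient of the terminal cost is available.

**Theorem 2.** Let $L=4(n+1)$ for an integer $n\ge1$, and suppose that

$$
1\le m\le\frac1{20K}\Big(\frac d{16LK}\Big)^{L/4-1}.
$$

For some $\Lambda$ there is a family of instances in $\mathcal P(d,L,\Lambda)$, with $f=0$ and with a common $p_0$, $u$ and constant $\varphi$, such that:

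- (a) On each instance $|G|\ge1/L$. With probability at least $0.99$, a single trajectory satisfies $\sup_t|\tilde a_t|\le1$ and $|G_{\rm AM}-G|\le|G|/100$.
- (b) On each instance the Class I estimator (1) has second moment $O(L^4d^2)$.
- (c) Every derivative-free estimator with budget $(m,K)$ gets the sign of $G$ wrong with probability greater than $1/3$ on some instance. This holds even if it knows the function $u$ and observes $\nabla g$ at the inspected states.

By Theorem 1(b) with $\varepsilon=1/(2L)$, the exponent is optimal up to a constant factor.

**A bounded drift in the plane.** Covariation Adjoint Matching evaluates no derivatives, but its guarantees assume bounds on them. Some assumption of this kind is necessary.

**Proposition 2.** Consider the instances with $d=2$, $X_0=0$, $f=0$, $g(x)=x_1$, $\varphi=e_1$ and $u=-b$, where $b$ is smooth and $|b|\le1$. Every derivative-free estimator with a finite budget has error greater than $1$, with probability at least $0.49$, on one of these instances. That instance can be chosen with $\mathbb E\,G_{\rm AM}^2$ bounded by an absolute constant.

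## 6 Conclusion

Adjoint Matching has a derivative-free counterpart. Unless it inspects a number of states close to the dimension, any such counterpart pays a power of $d$ that grows with the accuracy and with the Lipschitz constant of the base drift. Theorem 1 identifies that power.

These are worst-case results about estimating the gradient at a given control from its own trajectories. The instances in Theorems 1 and 2 have many separated initial states. The results do not cover finite differences in adaptively chosen directions away from the trajectory, which can emulate forward-mode differentiation. They also do not say that the SOC problem is hard to solve with a loss from another class.

## References

- A. G. Baydin, B. A. Pearlmutter, D. Syme, F. Wood and P. Torr. Gradients without backpropagation. arXiv:2202.08587, 2022.
- A. Bergmeister, S. Jegelka, N. Nüsken, C. Domingo-Enrich and J. Pidstrigach. Reinforce Adjoint Matching. arXiv:2605.10759, 2026.
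- J. Chen and H. Rubin. Bounds for the difference between median and mean of gamma and Poisson distributions. *Statist. Probab. Lett.*, 1986.
- C. Domingo-Enrich. A taxonomy of loss functions for stochastic optimal control. arXiv:2410.00345, 2024.
- C. Domingo-Enrich, M. Drozdzal, B. Karrer and R. T. Q. Chen. Adjoint Matching. arXiv:2409.08861, 2024.
- Y. Dong, M. Yoon, J. Kim, J. Park, C. Kim and J. Shin. Q-learning with Scalar Adjoint Matching. arXiv:2610.10437, 2026.
- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization. *IEEE Trans. Inform. Theory*, 2015.
- H. Föllmer, P. Protter and A. Shiryayev. Quadratic covariation and an extension of Itô's formula. *Bernoulli*, 1995.
- B. Klartag and O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. *STOC*, 2011.
- W. Kong and G. Valiant. Spectrum estimation from samples. *Ann. Statist.*, 2017.
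- R. Munos. Policy gradient in continuous time. *JMLR*, 2006.
- N. Nüsken and L. Richter. Solving high-dimensional Hamilton–Jacobi–Bellman PDEs using neural networks. *Partial Differ. Equ. Appl.*, 2021.
- J. Shin, D. Shin, Y. Zhu, W. Guo, Y. Chen, J. Lee, J. Choi and J. Choi. Efficient Adjoint Matching for fine-tuning diffusion models. arXiv:2605.11480, 2026.
- E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*, 2011.
- I. Ziemann, A. Tsiamis, H. Sandberg and N. Matni. How are policy gradient methods affected by the limits of control? arXiv:2206.06863, 2022.

## Appendix A. Preliminaries

We use the following standard facts.

**Gaussian moments.** For $\eta\sim N(0,I_d)$ and fixed vectors $w,y$,

$$
\mathbb E\,\eta\eta^\top w=w,\qquad \mathbb E|\eta\eta^\top w|^2=(d+2)|w|^2,\qquad \mathbb E\langle y,\eta\eta^\top w\rangle^2\le3|y|^2|w|^2. \tag{3}
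$$

**Testing.** A test between two equally likely laws has error probability at least $(1-\mathrm{TV})/2$. Moreover $\mathrm{TV}(P,Q)\le\frac12\sqrt{\chi^2(P\|Q)}$, and $1+\chi^2$ is multiplicative over products.

**Spherical harmonics.** Let $D\ge3$ and give $S^{D-1}$ its uniform probability measure. Then $L^2(S^{D-1})=\bigoplus_{\ell\ge0}\mathcal H_\ell$, where $\mathcal H_\ell$ is the space of harmonic homogeneous polynomials of degree $\ell$. Its dimension satisfies $h_\ell\ge\binom{D+\ell-2}{\ell}$. The homogeneous polynomials of degree $\ell$ decompose as $\mathrm{Pol}_\ell=\mathcal H_\ell\oplus|x|^2\mathrm{Pol}_{\ell-2}$.

The action $(\rho(W)\psi)(x)=\psi(W^\top x)$ of $O(D)$ on $\mathcal H_\ell$ is orthogonal and irreducible. The reproducing kernel $\mathcal K_x\in\mathcal H_\ell$ satisfies

$$
\langle\psi,\mathcal K_x\rangle=\psi(x),\qquad \rho(W)\mathcal K_x=\mathcal K_{Wx},\qquad \|\mathcal K_x\|^2=h_\ell .
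$$

If $\Pi$ is an orthogonal projection in $\mathcal H_\ell$ and $W$ is Haar distributed, Schur's lemma applied to the symmetric operator $\mathbb E\,\rho(W)^\top\Pi\rho(W)$ gives

$$
\mathbb E\|\Pi\rho(W)\psi\|^2=\frac{\operatorname{rank}\Pi}{h_\ell}\|\psi\|^2. \tag{4}
$$

## Appendix B. Theoretical guarantees of the new loss function

### B.1 The limit of vanishing lag

Define an idealized estimator $\bar G$, with levels $\bar a^j$, by making two changes in (2). First, the vectors $\eta$ are independent standard Gaussians, independent of the trajectory and the times. Second, $\Delta_{j,i}\psi$ is replaced by $\nabla\psi(X_{s_{j,i}},s_{j,i})\eta_{j,i}$, and $\Delta_ig$ by $\langle\nabla g(X_1),\eta_i\rangle$. No exception is made for overlapping windows.

**Lemma 1.** The pairs $(\hat G,G_{\rm AM})$ and $(\bar G,G_{\rm AM})$ can be coupled at $L^2$ distance $O(\sqrt\delta)$. The constant depends only on $d,L,\Lambda,n,q$.

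*Proof.* Condition on all the times. Suppose first that the windows lie in $[0,1]$ and do not overlap. Let $B'$ have the same increments as $B$ outside the windows and fresh independent increments inside them. Let $X'$ solve the SDE driven by $B'$ with $X'_0=X_0$. Then $X'$ has the law of $X$ and is independent of the vectors $\eta$ computed from $B$.

The following estimates hold in every $L^p$ with $p<\infty$. We have $\sup_t|B_t-B'_t|=O(\sqrt\delta)$, so Grönwall's inequality gives $\sup_t|X_t-X'_t|=O(\sqrt\delta)$. A second application, to the lean adjoint equation, gives $G_{\rm AM}(X)-G_{\rm AM}(X')=O(\sqrt\delta)$.

On each window $X_{s+\delta}-X_s=\sqrt\delta\,\eta+O(\delta)$. Taylor's formula and Assumption 1 therefore give

$$
\Delta\psi=\nabla\psi(X'_s,s)\eta+O(\sqrt\delta).
$$

On terminal windows we may also replace $\nabla g(X'_s)$ by $\nabla g(X'_1)$.

Given the times, $\hat G$ is a polynomial with bounded coefficients in the finitely many variables $\eta$, $\Delta\psi$, $u(X_{t_i},t_i)$ and $\varphi(X_{t_i},t_i)$. All have bounded moments. Hölder's inequality shows that $\hat G-\bar G=O(\sqrt\delta)$ in $L^2$, where $\bar G$ is computed from $X'$ and the same $\eta$.

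The remaining configurations of times have probability $O(\delta)$. For these, take $X'=X$ and fresh vectors $\eta$. All conditional second moments are bounded, so their contribution to the $L^2$ distance is $O(\sqrt\delta)$. In both cases the conditional law of $(X',\eta)$ is the required product law. ∎

### B.2 Proof of Proposition 1

By Lemma 1 it suffices to prove the bounds for $\bar G$, without the $o(1)$ terms. We condition on the trajectory throughout.

Put $A_s=\nabla b(X_s,s)$ and $(\mathcal T\alpha)_t=\int_t^1A_s^\top\alpha_s\,ds$. Let

$$
a^0_t=\nabla g(X_1)+\int_t^1\nabla f(X_s,s)\,ds,\qquad a^j=\mathcal T^ja^0 .
$$

Then $\tilde a=\sum_{j\ge0}a^j$ and $|a^j_t|\le L^j(1-t)^j/j!$. In particular $\int_0^1|a^j_t|\,dt\le\varepsilon_j$.

By (3), $\mathbb E\bar a^0=a^0$ and

$$
\bar a^j=\mathcal T\bar a^{j-1}+\nu^j,
$$

where $\nu^j$ has mean zero given the lower levels. Hence $\mathbb E\bar a^j=a^j$, which proves (a).

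For a random process $\alpha$, define

$$
\|\alpha\|=\sup_te^{-2L(1-t)}\big(\mathbb E|\alpha_t|^2\big)^{1/2},\qquad
[\alpha]=\sup_{t,\ |y|\le1}e^{-2L(1-t)}\big(\mathbb E\langle y,\alpha_t\rangle^2\big)^{1/2}.
$$

Minkowski's inequality gives $\|\mathcal T\alpha\|\le\frac12\|\alpha\|$ and $[\mathcal T\alpha]\le\frac12[\alpha]$.

Given the lower levels, $\nu^j_t$ is a centered average of $q$ independent copies of $\mathbf 1_{\{s>t\}}\eta\eta^\top A_s^\top\bar a^{j-1}_s$, with $s$ uniform. We also have

$$
\int_t^1\mathbb E|A_s^\top\bar a_s^{j-1}|^2ds\le\frac L4e^{4L(1-t)}\|\bar a^{j-1}\|^2 .
$$

Thus (3) yields

$$
\|\nu^j\|^2\le\frac{\kappa-1}4\|\bar a^{j-1}\|^2,\qquad [\nu^j]^2\le\frac{3L}{4q}\|\bar a^{j-1}\|^2 .
$$

At level zero, (3) and $\sup|\nabla f|+\sup|\nabla g|\le1$ give $\|\bar a^0-a^0\|^2\le\kappa-1$, $\|\bar a^0\|^2\le\kappa$ and $[\bar a^0]^2\le1+3/q$. Since $\nu^j$ is orthogonal to functions of the lower levels, induction gives

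$$
4^j\|\bar a^j\|^2\le\kappa^{j+1},\qquad
4^j\|\bar a^j-a^j\|^2\le\kappa^{j+1}-1,\qquad
4^j[\bar a^j]^2\le1+\frac{3L}q\sum_{i=0}^j\kappa^i. \tag{5}
$$

The last bound implies

$$
(\mathbb E\bar G^2)^{1/2}\le1+e^{2L}\sum_{j=0}^n[\bar a^j]\le3e^{2L}\big(1+3L(n+1)\kappa^n/q\big)^{1/2},
$$

which is (b).

For (c), we have $\kappa\le2$, so $\kappa^{j+1}-1\le2^{j+1}(\kappa-1)$. By (5),

$$
\sum_{j=0}^n\|\bar a^j-a^j\|\le\frac{\sqrt{2(\kappa-1)}}{1-2^{-1/2}}\le5\sqrt{\kappa-1}.
$$

Replacing each $\bar a^j$ by $a^j$ therefore changes $\bar G$ by at most $5e^{2L}\sqrt{\kappa-1}$ in $L^2$. Replacing the average over the $t_i$ by an integral then costs at most $(1+e^L)/\sqrt q\le e^{2L}\sqrt{\kappa-1}$. Adding the levels $j>n$ costs at most $\tau_n$ and produces $G_{\rm AM}$. ∎

## Appendix C. Proofs of the results on the missing entry

### C.1 Products of partially observed orthogonal matrices

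**Lemma 2.** Let $n,k\ge1$ and $D\ge3$ satisfy

$$
\mu:=k\Big(\frac{8k}{D-1}\Big)^n\le1 .
$$

Let $U_0,\dots,U_n$ be independent Haar matrices in $O(D)$, and let $\omega$ be independent of them. Let $E_0,\dots,E_n$ be $k$-dimensional subspaces determined by $\omega$, with $E_0$ uniformly distributed. For a fixed unit vector $e$, put

$$
Y=(\omega,\ U_0|_{E_0},\dots,U_n|_{E_n}),\qquad v=U_n\cdots U_0e .
$$

Then, with $k_\ell=\binom{k+\ell-1}\ell$,

$$
\chi^2\big(\mathrm{Law}(Y,v)\,\big\|\,\mathrm{Law}(Y)\otimes\mathrm{Unif}(S^{D-1})\big)=\sum_{\ell\ge1}\frac{k_\ell^{\,n+1}}{h_\ell^{\,n}}\le\mu .
$$

*Proof.* **Invariant harmonics.** Fix $\ell\ge1$. Let $\Pi_j$ be the projection of $\mathcal H_\ell$ onto the functions invariant under the subgroup that fixes $E_j$ pointwise.

The polynomials invariant under this subgroup are the polynomials in $|x|^2$ and the $k$ coordinates along $E_j$. Those of degree $\ell$ form a space of dimension $k_\ell+k_{\ell-2}+\cdots$. The decomposition $\mathrm{Pol}_\ell=\mathcal H_\ell\oplus|x|^2\mathrm{Pol}_{\ell-2}$ respects the group action, so $\operatorname{rank}\Pi_j=k_\ell$.

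**The identity.** Given $Y$, the matrices $U_j$ are independent, and each is uniform on a coset of the subgroup fixing $E_j$. Hence $\mathbb E[\rho(U_j)\mid Y]=\rho(U_j)\Pi_j$. The degree-$\ell$ component of the conditional law of $v$ is therefore

$$
\psi_\ell:=\mathbb E[\mathcal K_v\mid Y]=\rho(U_n)\Pi_n\,\rho(U_{n-1})\Pi_{n-1}\cdots\rho(U_0)\Pi_0\,\mathcal K_e .
$$

The factor $\rho(U_n)$ is an isometry. Condition on $\omega$ and apply (4) successively to $U_{n-1},\dots,U_0$. Apply it once more to the uniformly distributed subspace $E_0$. This gives

$$
\mathbb E\|\psi_\ell\|^2=h_\ell\,(k_\ell/h_\ell)^{n+1}.
$$

We show below that these numbers are summable. Then $1+\sum_{\ell\ge1}\psi_\ell$ converges in $L^2(S^{D-1})$ almost surely. It is the conditional density of $v$, because it integrates every polynomial correctly. Parseval's identity gives the formula for $\chi^2$.

**The bound.** Put $M=D-1$, so that $M\ge8k$. The $\ell$-th term of the series is at most

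$$
y_\ell=k_\ell^{\,n+1}\Big/\binom{M+\ell-1}\ell^n,\qquad\text{where}\quad y_0=1,\quad
\frac{y_{\ell+1}}{y_\ell}=\frac{k+\ell}{\ell+1}\Big(\frac{k+\ell}{M+\ell}\Big)^n .
$$

For $\ell<k$ the ratio is at most $k(2k/M)^n\le\mu/4$. Thus $y_\ell\le(\mu/4)^\ell$ for $\ell\le k$.

For $\ell\ge k$ we have $(k+\ell)^2\le\ell(\ell+3k)$, so the ratio is at most $(\ell+3k)/(\ell+M)$. Equivalently,

$$
(M-1-3k)\,y_\ell\le(\ell-1+M)\,y_\ell-(\ell+M)\,y_{\ell+1}.
$$

Summing over $\ell\ge k$ gives $\sum_{\ell\ge k}y_\ell\le\frac{M+k-1}{M-1-3k}\,y_k\le2y_k$. Altogether $\sum_{\ell\ge1}y_\ell\le2\sum_{\ell\ge1}(\mu/4)^\ell\le\mu$. ∎

### C.2 The hard instances

**A linear chain.** Fix a length $p\ge1$, a strength $\lambda>0$ and a damping $\gamma\ge0$ with $\lambda+\gamma=L$. Split the coordinates into blocks $x^0,\dots,x^p$ of dimension $D=\lfloor d/(p+1)\rfloor$. Fix a unit vector $e\in\mathbb R^D$ and a sign $\xi\in\{\pm1\}$. For $W_1,\dots,W_p\in O(D)$, define

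$$
(Ax)^0=0,\qquad (Ax)^j=\lambda W_jx^{j-1},\qquad
\varphi=(e,0,\dots,0),\qquad w=(0,\dots,0,\ \xi W_p\cdots W_1e).
$$

On any leftover coordinates, $A$, $\varphi$ and $w$ vanish. We call $x^{j-1}\mapsto\lambda W_jx^{j-1}$ the $j$-th *link*. Let $C$ be obtained from $A$ by keeping a prescribed set of links, to be specified later. The control will cancel these links.

**Independent copies.** We give different trajectories different chains, all with the same sign $\xi$. Choose a smooth function $r$ with $|r'|\le1$, $r(t)=t$ on $[0,R]$ and $r=0$ on $[3R,\infty)$. Put $\pi(x)=r(|x|)x/|x|$. The Jacobian of $\pi$ is symmetric, with eigenvalues $r'(|x|)$ and $r(|x|)/|x|$, so $\|\nabla\pi\|\le1$.

Let $p_0$ be uniform on a finite set $\mathcal C$ of centers at mutual distance greater than $6R$. Give each center $c$ its own matrices, and set $f=0$ and

$$
b(x)=\sum_{c\in\mathcal C}(A_c-\gamma I)\pi(x-c),\qquad
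u(x)=-\sum_{c\in\mathcal C}C_c\,\pi(x-c),\qquad
g(x)=\sum_{c\in\mathcal C}\langle w_c,\pi(x-c)\rangle .
$$

The summands have disjoint supports. Hence $\|\nabla b\|\le L$, $|\nabla g|\le1$ and $\langle\varphi,u\rangle=0$. All these instances lie in one class $\mathcal P(d,L,\Lambda)$, with $\Lambda$ independent of the matrices and of $\xi$.

**The gradient.** For a trajectory started at $c$, let

$$
dZ_t=(A_c-C_c-\gamma I)Z_t\,dt+dB_t,\qquad Z_0=0. \tag{6}
$$

Grönwall's inequality gives $\sup_t|Z_t|\le e^L\sup_t|B_t|$. On the event $\mathcal E_R=\{e^L\sup_t|B_t|<R\}$ we therefore have $X=c+Z$ and $\tilde a_t=e^{(1-t)(A_c-\gamma I)^\top}w_c$.

The inner product $\langle A_c^j\varphi,w_c\rangle$ equals $\xi\lambda^p$ for $j=p$ and vanishes otherwise. Thus, on $\mathcal E_R$,

$$
G_{\rm AM}=\xi\,\Gamma,\qquad \Gamma=\int_0^1e^{-\gamma t}\frac{(\lambda t)^p}{p!}\,dt. \tag{7}
$$

Since $|G_{\rm AM}|\le1+e^L$ always, $G\to\xi\Gamma$ as $R\to\infty$, uniformly in the matrices and the centers.

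**Reduction to Lemma 2.** Draw $\xi$ uniformly, and draw the matrices of different centers independently from a common law. The *linear experiment* produces the records of one trajectory using (6), fresh matrices, and $\pi$ replaced by the identity around the starting center.

**Lemma 3.** Suppose that, for any $K$ times, the records of the linear experiment are a function of $(Y,\xi v)$. Here $(Y,v)$ is as in Lemma 2 and independent of $\xi$, and the function does not depend on $\xi$. If $|\mathcal C|$ and $R$ are large enough in terms of $d,L,\mu$, then every estimator with $m\le1/(10\mu)$ trajectories misidentifies $\xi$ with probability greater than $1/3$.

*Proof.* Two trajectories share a center with probability at most $m^2/|\mathcal C|$. Some trajectory violates $\mathcal E_R$ with probability at most $m\,\mathbb P(\mathcal E_R^c)$. Make each bound at most $0.001$. Outside these events, the actual observations can be coupled to agree with $m$ independent linear experiments.

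Condition on the estimator's randomness, including the times. Lemma 2 applies to both $e$ and $-e$, with the same reference law. Under either sign, the $m$ pairs $(Y,\xi v)$ therefore have $\chi^2$ divergence at most $(1+\mu)^m-1\le e^{1/10}-1$ from a common law. The total variation distance between the two signs is at most $\sqrt{e^{1/10}-1}<0.325$. The error probability is at least $(1-0.325)/2-0.002>1/3$. ∎

This error probability is an average over instances, so it exceeds $1/3$ on some fixed instance.

### C.3 Proofs of Theorem 1 and Corollary 1

**Part (a).** Suppose that $1\le m\le m_n$, which forces $d\ge16(n+1)$. Take $p=n$, $\lambda=L$, $\gamma=0$ and $C=A$, with independent Haar matrices $W_1,\dots,W_n$. Then $\Gamma=\varepsilon_n$. For large $R$ we have $\xi G>\varepsilon$ on every instance, so an estimate within $\varepsilon$ of $G$ reveals $\xi$.

Here $Z=B$, and the Euler–Maruyama scheme is exact. Put $U_j=W_{j+1}$ for $0\le j<n$, and let $U_n$ be an additional independent Haar matrix. For $0\le j\le n$, let $E_j$ be the span of the block $B^j_t$ at the inspected times, completed to dimension $K$ with independent Gaussian vectors. Let $\omega$ consist of the center, the path $B$ and these extra vectors. By rotational invariance, $E_0$ is uniformly distributed.

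The inspected values of $b$ and $u$ are determined by the vectors $U_jB^j_t$ with $j<n$, and hence by $Y$. The inspected values of $g$ are

$$
\langle\xi W_n\cdots W_1e,\ B^n_t\rangle=\langle\xi v,\ U_nB^n_t\rangle .
$$

Thus the records are a function of $(Y,\xi v)$, with $k=K$. Since $D-1\ge d/(2(n+1))$,

$$
\mu\le K\Big(\frac{16(n+1)K}d\Big)^n=\frac1{10m_n}.
$$

By Lemma 3, the estimator is not $\varepsilon$-accurate. The choices of $\mathcal C$ and $R$, and hence of $\Lambda_0$, depend only on $d,K,L,n,\varepsilon$.

**Part (b).** Given $\Lambda$, use Proposition 1 to choose $\delta$ so that the bias is at most $(\varepsilon+\tau_n)/2$ and the second moment is at most $10e^{4L}(1+3L(n+1)\kappa^n/q)$. Average $m$ independent copies and apply Chebyshev's inequality with deviation $(\varepsilon-\tau_n)/2$.

The final assertion follows because $m^*\ge1$, $q=\Theta_n(K)$ and $\kappa^n/q=O_{n,L}(1+d^n/K^{n+1})$. ∎

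**Corollary 1.** Average $N=\lfloor48V/\varepsilon_n^2\rfloor+1$ independent copies of the estimator. By Chebyshev's inequality the average is $(3\varepsilon_n/4)$-accurate. Theorem 1(a) gives $Nm>m_n$, which implies the claim. ∎

### C.4 Proof of Theorem 2

Take $p=2n+1$ and $\lambda=\gamma=2n+2=L/2$. Let the odd links be independent Haar matrices, $W_{2j+1}=U_j$ for $0\le j\le n$. Let the even links be identities, and let $C$ consist of the even links. Then $u$ is the same function on every instance.

**Part (a).** In (7), $\lambda\Gamma$ is the probability that a Gamma variable with shape $p+1$ is at most its mean $p+1=\lambda$. The median of a Gamma law is strictly below its mean (Chen and Rubin, 1986), so $\Gamma>1/L$.

Since $\|A_c\|\le\gamma$, the matrices $e^{t(A_c-\gamma I)}$ are contractions for $t\ge0$. Thus $|\tilde a_t|\le1$ on $\mathcal E_R$. The claims follow from (7) for large $R$.

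**Part (b).** The drift in (6) also generates contractions, so $Z_t$ is a centered Gaussian with covariance at most $I$. On $\mathcal E_R$ we have $|u(X_t)|\le L|Z_t|$ and $|g(X_1)|\le|Z_1|$. By Cauchy–Schwarz, this event contributes $O(L^4d^2)$ to the second moment of (1).

On the complement, $|u|\le3LR$ and $|g|\le3R$. Since $\mathbb P(\mathcal E_R^c)$ decays faster than any power of $R$, this contribution tends to zero.

**Part (c).** In (6) the even blocks solve $dZ^{2j}_t=-\gamma Z^{2j}_tdt+dB^{2j}_t$, so they do not depend on the matrices. The odd blocks are

$$
Z^{2j+1}_t=\lambda U_jS^j_t+\int_0^te^{-\gamma(t-s)}dB^{2j+1}_s,\qquad S^j_t=\int_0^te^{-\gamma(t-s)}Z^{2j}_s\,ds .
$$

Let $E_j$ be spanned by $Z^{2j}_t$ and $S^j_t$ at the inspected times, completed to dimension $k=2K$ with independent Gaussian vectors. Define $\omega$ as before. Again $E_0$ is uniformly distributed.

The inspected states and the values of $b$ and $u$ there are functions of $Y$. The only nonzero block of $\nabla g=w$ is $\xi v$. Hence the records, together with $\nabla g$, are a function of $(Y,\xi v)$. For the Euler–Maruyama scheme the same argument applies, with sums in place of integrals and the discrete Grönwall inequality.

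The assumption on $m$ forces $d\ge16L$, so $D-1\ge d/L$. Therefore $\mu\le2K(16LK/d)^n\le1/(10m)$, and Lemma 3 applies. ∎

### C.5 Proof of Proposition 2

For small $\zeta>0$, choose a smooth function $w$ supported in $(0,1)$ with $|w|\le1$ and $\int w=0$, such that $|w|=1$ on a set of measure at least $1-\zeta$. For signs $(\xi_i)_{i\in\mathbb Z}$, put

$$
\beta(z)=\sum_i\xi_i\,w(z/\zeta-i),\qquad F(z)=\int_0^z\beta .
$$

Then $|\beta|\le1$ and $|F|\le\zeta$. Consider the two families $b(x)=\beta(x_j)e_1$, for $j=1,2$. In both, $X=B$.

The set $N=\{|\beta|\ne1\}$ does not depend on the signs. It is $\zeta$-periodic and fills at most a fraction $\zeta$ of each period. Hence $\mathbb P(B^j_t\in N)\to0$ as $\zeta\to0$, for every $t>0$.

**The gradients differ.** Gaussian integration by parts gives $|\mathbb E\beta(B^j_t)|=|\mathbb E\,F(B^j_t)B^j_t|/t\le\zeta/\sqrt t$. The term $\langle\varphi,u\rangle$ therefore contributes $O(\zeta)$ to $G$.

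For $j=2$, the first coordinate of $\tilde a_t$ equals $1$, so $G\to1$. For $j=1$, Itô's formula gives

$$
\langle e_1,\tilde a_t\rangle=\exp\int_t^1\beta'(B^1_s)\,ds=\exp\Big(2F(B^1_1)-2F(B^1_t)-2\int_t^1\beta(B^1_s)\,dB^1_s\Big).
$$

Because $|\beta|\le1$, each moment of this variable is bounded uniformly in $t$, in $\zeta\le1$ and in the signs. This proves the bound on $\mathbb E\,G_{\rm AM}^2$.

Let $\bar\beta$ equal $\beta$ outside $N$ and $1$ on $N$. By Lévy's characterization, $\int_t^1\bar\beta(B^1_s)\,dB^1_s$ is a centered Gaussian of variance $1-t$. By Itô's isometry, its squared $L^2$ distance from $\int_t^1\beta(B^1_s)\,dB^1_s$ is at most $4\int_0^1\mathbb P(B^1_s\in N)\,ds\to0$. Together with the moment bounds, this gives $\mathbb E\langle e_1,\tilde a_t\rangle\to e^{2(1-t)}$. Thus

$$
G\to\frac{e^2-1}2>3.19,
$$

uniformly in the signs. For small $\zeta$, comparing an estimate of error at most $1$ with the threshold $2.1$ identifies $j$.

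**The observations are indistinguishable.** Draw the signs independently and uniformly. Consider the event that, in each of the two coordinates, the distinct inspected states at positive times avoid $N$ and lie in distinct intervals $[i\zeta,(i+1)\zeta)$. This event depends only on the times and the Brownian paths. Its probability tends to one for fixed times, and hence also for random times by dominated convergence.

On this event the observed values of $\beta$ at those states are independent uniform signs, whether $j=1$ or $j=2$. At time zero the observed value is $\beta(0)=0$ in both cases. The total variation distance between the two laws of the records therefore tends to zero.

For small $\zeta$, every test of $j$ has average error probability at least $0.49$. Consequently, on some fixed instance, the estimator has error greater than $1$ with probability at least $0.49$. ∎
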